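\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\LARGE \bf
Learning Approximately Optimal Stable Matches in Short-List Markets in Time Independent of Market Size
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Agents who observe only their own payoffs can learn the proposer-optimal stable match of a two-sided market. However, the trial-and-error rules that achieve this are analyzed in one fixed market, as experimentation vanishes and time grows without bound. Can a single rule, with a fixed experimentation rate, work in markets of every size within the same amount of time? We show that it can, up to a small fraction of exceptions, when utilities are observed without noise and each of the $n$ proposers has at most $d$ acceptors on their list. For every $\delta>0$, we give a time-homogeneous, completely uncoupled rule and a time $T$, polynomial in $d$ and $1/\delta$, neither of which depends on the market. From any initial state and at every timestep after $T$, in expectation at most $\delta n$ acceptors belong to a blocking pair and at most $\delta n$ proposers are worse off than in the proposer-optimal stable match. The guarantee persists when acceptors must also learn their preferences, and when a small constant fraction of the proposers arrive, leave, or deviate in every $T$ timesteps. We also show that no completely uncoupled rule can give the corresponding guarantee to every individual agent in time independent of $n$.
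\end{abstract}

\section{Introduction}

How long does a large market take to settle? With a clearinghouse the question hardly arises, since the Gale-Shapley algorithm (GS) \cite{gale} turns reported preferences into the \textit{proposer-optimal stable match} (POSM). An online marketplace is different. Each participant considers a handful of partners out of a huge population and discovers their value by trying them. Somebody is always arriving or leaving, so the market has no first round and no quiet period. A learning rule is useful there only if it works from whatever state the market is in, and at a speed that does not deteriorate as the market grows.

Shah, Ferguson, and Marden \cite{shah} showed that the POSM can be learned from payoffs alone. Their rule, in the tradition of trial-and-error learning \cite{young09, pradelski}, is time-homogeneous and may be started in any state. Related rules reach stable matches under noisy rewards \cite{etesami} or when both sides learn \cite{shah2}. The analysis in \cite{shah} is by stochastic stability \cite{young93}, so the experimentation rate is chosen after the market and the waiting time is not bounded. Its authors identify the speed of convergence as the next problem. There is reason for concern, as natural decentralized dynamics can take exponential time even when preferences are known \cite{ackermann, rudov}.

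Quantitative guarantees come mainly from the literature on bandits in matching markets \cite{liu, kong}, which typically assumes a common starting time. Gao et al.\ \cite{gao} remove the global clock. Most recently, Chen, Gao, and Zhang \cite{chen} recover the exact POSM after finitely many unannounced arrivals and departures, even with noisy utilities on both sides. Their protocol coordinates the whole market through one designated acceptor and then reruns GS. Its cost bound grows polynomially with the number of acceptors, and it counts every timestep up to the last arrival or departure as lost.

Running times that do not depend on market size are known in distributed computing. Flor\'een et al.\ \cite{floreen} showed that, with bounded degrees, a constant number of rounds of GS yields an almost stable match; see \cite{ostrovsky, chang} for unbounded degrees. A deterministic algorithm of this kind can be made to recover from arbitrary states by having neighbors continually exchange the messages of all its rounds \cite{lenzen}. These methods need agents who know their preferences and send messages. In evolutionary game theory, Kreindler and Young \cite{kreindler} obtained size-independent waiting times at a fixed noise level, but for coordination games in which players observe their neighbors.

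In this paper, we give a \textbf{completely uncoupled, time-homogeneous learning rule} whose parameter and convergence time are \textbf{independent of the size of the market}. We assume that utilities are observed without noise, as in \cite{shah}, and that each proposer lists at most $d$ acceptors. Preferences are otherwise arbitrary, and an acceptor may be listed by any number of proposers. From any state, the rule reaches and maintains matches that are, in expectation, almost stable and give almost every proposer a partner at least as good as in the POSM. It continues to do so while the population turns over at a small constant rate per agent. To our knowledge, no earlier payoff-based rule has such a guarantee. Our time bound is a polynomial of high degree in $d$ and the inverse accuracy, and we do not claim that the rule is practical.

The proof builds on the known description of stable matches as fixed points of a monotone, nonexpansive map \cite{feder, subramanian, fleiner, hatfield}. From \cite{shah} we take the idea that rare unilateral perturbations can move a market up the lattice of stable matches. At a fixed experimentation rate, however, such perturbations occur everywhere at once, and the chains of rejections and vacancies that they start overlap. Our main new ingredient is a form of occasional patience that makes these chains cancel.

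Section \ref{section:model} gives the model and Section \ref{section:results} the results. Section \ref{section:rule} describes the rule, Section \ref{section:examples} shows what no rule can do, and Section \ref{section:proofs} proves the main results.

\section{Model}\label{section:model}

\subsection{Market Model}

A market $\mathbf{M}$ has a set $\mathbf{P}$ of $n$ \textit{proposers} and a finite set $\mathbf{A}$ of \textit{acceptors}. Proposer $i$ has a \textit{list} $\mathbf{A}_i\subseteq\mathbf{A}$ with $|\mathbf{A}_i|\le d$, and we call $(i,a)$ a \textit{pair} if $a\in\mathbf{A}_i$. A pair is worth $u_i(a)\in(0,1]$ to $i$ and $v_a(i)\in(0,1]$ to $a$, and being unmatched is worth $0$. No agent is indifferent between two partners. The markets of \cite{shah} are those in which $\mathbf{A}_i=\mathbf{A}$ for every $i$.

A \textit{match} $\mu$ is a set of disjoint pairs, and $\mu(x)$ denotes the partner of agent $x$, or $\emptyset$ if there is none. A pair $(i,a)$ \textit{blocks} $\mu$ if $i$ prefers $a$ to $\mu(i)$ and $a$ prefers $i$ to $\mu(a)$. A match with no blocking pair is \textit{stable}. The POSM $\mu^*$ is the stable match that every proposer weakly prefers to every other stable match \cite{gale}.

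We measure a match by two counts:
\begin{itemize}
\item $\beta(\mu)$ is the number of acceptors who belong to at least one blocking pair;
\item $\omega(\mu)$ is the number of proposers $i$ who strictly prefer $\mu^*(i)$ to $\mu(i)$.
\end{itemize}
Both counts vanish if and only if $\mu=\mu^*$. A stable match can have $\omega(\mu)=n$, so bounding $\omega$ is a problem of equilibrium selection. The total utility of the proposers in $\mu$ is at least their total utility in $\mu^*$ minus $\omega(\mu)$.

\subsection{Game Model}

At each timestep $t=1,2,\dots$, every proposer either proposes to one acceptor on their list or remains single. Every acceptor who receives proposals accepts one and rejects the rest, which produces a match $\mu^t$. Each proposer observes only their own utility. In particular, a rejected proposer receives $0$ and learns nothing about the value of the acceptor.

As in \cite{shah}, an acceptor who knows their preferences accepts their favorite proposal. We also allow acceptors who do not know their preferences. Such an acceptor sees who has proposed, and observes $v_a(i)$ on accepting $i$.

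\section{Learning Model and Main Results}\label{section:results}

A learning rule is \textit{completely uncoupled} if each proposer chooses an action using only their own list, their own past actions and utilities, and private randomness. It is \textit{time-homogeneous} if each proposer carries a state that is updated in the same way at every timestep. Agents thus act in the same timesteps but have no access to the index $t$. We require our guarantees to hold from \textit{every} initial state, including states in which the remembered utilities are false. This excludes rules that rely on a common start in order to explore and then run GS once. Our question is the following.

\smallskip

\emph{Can one such rule make $\beta$ and $\omega$ small fractions of $n$ within a time that is the same for all markets with lists of a given length?}

\smallskip

The rule $\Gamma_\epsilon$ of Section \ref{section:rule} does so. It has a single parameter $\epsilon$, shared by all agents.

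\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge 1$, let $1/\epsilon\ge 12d$ be an integer, and put $T=2\epsilon^{-18}$. Suppose that every proposer follows $\Gamma_\epsilon$, and that every acceptor either knows their preferences or follows the acceptor rule of Section \ref{section:rule}. Then in every market with lists of length at most $d$, from every initial state, and at every timestep $t\ge T$,
\begin{equation}\label{eq:main}
\E\,\omega(\mu^t)\le C d\,\epsilon\, n,\qquad \E\,\beta(\mu^t)\le C d^2\epsilon\, n .
\end{equation}
\end{theorem}

Taking $\epsilon$ proportional to $\delta/d^2$ makes both expectations at most $\delta n$ after $O((d^2/\delta)^{18})$ timesteps, however large the market is.

The market need not stand still. Consider the $T$ timesteps ending at $t$. A proposer is \textit{regular} in this window if they are present throughout, follow $\Gamma_\epsilon$, and keep the same list, and if the values of their pairs to both sides do not change. Other proposers are \textit{irregular}. They may arrive or leave, the values of their pairs may change, and they may choose their actions as an arbitrary function of the past of the entire market. We ask only that each irregular proposer lists at most $d$ acceptors in total during the window.

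\begin{theorem}\label{thm:robust}
Let $d$, $\epsilon$, $T$, and the acceptors be as in Theorem \ref{thm:main}, and let $t\ge T$. Suppose that the changes to the market and the set of irregular proposers are fixed in advance. Let $n$ be the number of proposers at timestep $t$, and suppose that at most $\epsilon^4 n$ proposers are irregular in the $T$ timesteps ending at $t$. Then \eqref{eq:main} holds, with $\beta$ and $\omega$ defined by the market at timestep $t$ and its POSM.
\end{theorem}

Theorem \ref{thm:robust} allows a number of arrivals and departures proportional to $n$ in every timestep, forever. This is so even though a single arrival can change every partnership in the POSM.

The next result gives two situations in which proposers obtain exactly their POSM partners. Let $r_k(\mathbf{M})$ be the number of proposers who are rejected at some point after round $k$ when GS is run on $\mathbf{M}$ with simultaneous proposals.

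\begin{corollary}\label{cor:exact}
In the setting of Theorem \ref{thm:main}, the following hold for all $t\ge T$.
\begin{enumerate}
\item For every $k\ge1$, the expected number of proposers with $\mu^t(i)\ne\mu^*(i)$ is at most $r_k(\mathbf{M})+C(k+1)d^2\epsilon n$.
\item $\Pr[\mu^t=\mu^*]\ge 1-2Cd^2\epsilon n$.
\end{enumerate}
\end{corollary}

By the first part, if GS has nearly finished after $k$ rounds, then a suitable $\epsilon$ gives nearly all proposers their exact POSM partners in time polynomial in $k$ and $d$. The second part, with $\epsilon$ proportional to $(1-p)/(d^2n)$, recovers the theorem of \cite{shah} for any target probability $p<1$, with a waiting time polynomial in $n$, $d$, and $1/(1-p)$.

\section{Description of Learning Rule}\label{section:rule}

Put $\tau=\epsilon^{-9}$ and $\rho=\epsilon^{13}$. The state of proposer $i$ consists of a \textit{ranking}, which is any linear order on $\mathbf{A}_i$, and three items for each pair $(i,a)$:
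\begin{itemize}
\item a \textit{mood}, which is \textit{patient}, \textit{open}, or \textit{closed};
\item a \textit{timer} in $\{0,\dots,\tau\}$, which records a recent rejection;
\item a \textit{remembered utility} in $[0,1]$.
\end{itemize}
The \textit{target} of $i$ is their highest-ranked pair that is not closed, if there is one. The \textit{offers} of $i$ are their target together with all of their closed pairs. At each timestep, proposers act according to Algorithm \ref{alg:action} and then update according to Algorithm \ref{alg:state}. All random draws are independent.

\begin{algorithm}
\caption{Action selection rule for proposer $i$}\label{alg:action}
\begin{algorithmic}
\State Draw exactly one of the following options.
\State \textbf{Retry} $a$, with probability (w.p.) $\epsilon^4$ for each $a\in\mathbf{A}_i$: propose to $a$ if $(i,a)$ is an offer, and otherwise remain single.
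\State \textbf{Experiment} with $a$, w.p.\ $\rho$ for each $a\in\mathbf{A}_i$: propose to $a$.
\State \textbf{Rest}, w.p.\ $\epsilon$: remain single.
\State \textbf{Default}, otherwise: propose along the target if it exists and its timer is $0$, and otherwise remain single.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{State update rule for proposer $i$}\label{alg:state}
\begin{algorithmic}
\For{each pair of $i$, draw at most one of four \textit{coins} and}
\State \textbf{Review}, w.p.\ $\rho$: unless the pair is patient, make it closed if its timer is positive and open if its timer is $0$.
\State \textbf{Relent}, w.p.\ $\rho\epsilon$: if the pair is patient, make it open.
\State \textbf{Persist}, w.p.\ $\rho\epsilon^2$: if the pair is open, make it patient.
\State \textbf{Reopen}, w.p.\ $\rho\epsilon^3$: if the pair is closed, make it open.
\EndFor
\State Decrease every positive timer by $1$.
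\State If rejected by $a$, set the timer of $(i,a)$ to $\tau$.
\State If accepted by $a$, overwrite the remembered utility of $(i,a)$ with the utility received.
\State \textbf{Sort}, w.p.\ $\rho\epsilon^4$: reorder the ranking by remembered utility, breaking ties in a fixed way.
\end{algorithmic}
\end{algorithm}

Under the \textit{acceptor rule}, an acceptor keeps a ranking of the proposers who list them and a remembered utility for each. They accept their highest-ranked proposal, overwrite its remembered utility, and sort with probability $\rho\epsilon^4$ in each timestep. A new proposer may be inserted anywhere in the ranking. An acceptor who knows their preferences behaves like one who follows this rule from a correct state, so we need not treat the two cases separately.

The rule can be read as a version of GS in which rejections expire. A closed pair stands for a past rejection. Retries test whether that rejection is still justified, and they also cause an occasional rejection of every lower-ranked offer at the same acceptor. Reviews bring the moods into line with these tests.

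A group of rejections can justify one another, as happens at a stable match other than the POSM. Reopening wears such groups away, but it also creates disturbances that travel through the market. Patience removes these disturbances. A patient pair ignores rejections for a while, and if their cause disappears in the meantime, then two disturbances cancel. Since persisting is more frequent than reopening by a factor of $1/\epsilon$, only about an $\epsilon$ fraction of the pairs are disturbed at any time.

\section{Limits of Fast Learning}\label{section:examples}

Theorem \ref{thm:main} lets proposers do better than in the POSM, and it bounds the number of exceptions without protecting any particular agent. Two examples show that both features are necessary. The first is the path example of \cite{floreen}; see also \cite{chang}.

\begin{proposition}\label{prop:lower}
Consider any completely uncoupled rule with a deterministic initial state. The rule may also use $t$, $n$, and the proposer's own true preferences. Let acceptors know their preferences, and let $t\ge1$.
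\begin{enumerate}
\item For each $n>t$, there is a market with $d=2$ in which the expected number of proposers with $\mu^t(i)\ne\mu^*(i)$ is at least $(n-t)/2$ and $\Pr[\mu^t\ne\mu^*]\ge1/2$.
\item There is a market with $d=2$ and $n=2^{t+2}-1$ in which, at timestep $t$, either some acceptor is in a blocking pair with probability more than $1/4$, or some proposer is worse off than in $\mu^*$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Let proposer $i$ list $a_i$ and $a_{i+1}$, and let $a_{i+1}$ prefer $i$ to $i+1$. Every $i\ge2$ prefers $a_i$. Proposer $1$ prefers $a_1$ in market $\mathbf{M}_0$ and $a_2$ in market $\mathbf{M}_1$. Then $\mu^*(i)=a_i$ in $\mathbf{M}_0$ and $\mu^*(i)=a_{i+1}$ in $\mathbf{M}_1$, for all $i$.

Run both markets with the same randomness. The payoff of $i$ depends only on the actions of $i$ and $i-1$, so by induction the actions of $i$ agree through timestep $i-1$. At timestep $t$, each $i>t$ therefore misses their POSM partner in at least one market. If proposers $t+1,\dots,n$ suffer at least half of their expected misses in $\mathbf{M}_j$, then $\mathbf{M}_j$ has both properties.

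2) Take a complete binary tree of height $t+1$, with a proposer $v$ and an acceptor $a_v$ at each node. Proposer $v$ lists $a_v$ and the acceptor of their parent, if any. Acceptor $a_v$ ranks the left child first, the right child second, and $v$ last. Every non-leaf proposer $v$ prefers $a_v$. Leaves prefer their own acceptor in $\mathbf{M}_0$ and their parent's in $\mathbf{M}_1$.

Let $Z_v$ be the event that a child of $v$ proposes to $a_v$ at timestep $t$. It depends only on the randomness of the strict descendants of $v$, so the events at two siblings are independent. Suppose that in $\mathbf{M}_1$ each acceptor is in a blocking pair with probability at most $1/4$. If $v$ has height $1$ and $Z_v$ fails, then $a_v$ blocks with a leaf, so $\Pr[Z_v]\ge3/4$. At greater heights, if $Z_v$ fails while $Z_c$ holds for a child $c$, then $c$ is unmatched and blocks with $a_v$. By induction,
\[
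\Pr[Z_v]\ge 1-(1/2)^2-1/4=1/2 .
\]
With the same randomness, the actions at height $j$ agree in the two markets through timestep $j$. Hence $\Pr[Z_{\mathrm{root}}]\ge1/2$ in $\mathbf{M}_0$ as well. On this event the root is unmatched, whereas the POSM of $\mathbf{M}_0$ gives everyone their first choice.
\end{proof}

Taking $n=t+1$ in the first part also shows that guaranteeing $\E[\beta+\omega]\le\delta n$ in all markets requires $t\ge 1/(2\delta)-1$. A polynomial dependence on $1/\delta$ is therefore unavoidable.

\section{Conclusion}

When lists are short and utilities are noiseless, approximate selection of the proposer-optimal stable match does not require experimentation to vanish, or waiting times to grow, with the size of the market. One completely uncoupled rule achieves it in every such market and from every state, and tolerates turnover at a small constant rate.

Several questions remain. The best exponent of $1/\delta$ in the waiting time lies between $1$ and $18$, and we have not tried to optimize it. We have not treated noisy utilities or agents who use different values of $\epsilon$. Finally, Proposition \ref{prop:lower} shows that a guarantee for each individual agent needs time logarithmic in $n$, while Corollary \ref{cor:exact} provides one in polynomial time. We do not know which is closer to the truth for time-homogeneous rules.

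\section{Proofs of Main Results}\label{section:proofs}

Theorem \ref{thm:main} is the case of Theorem \ref{thm:robust} with no irregular proposers, so we prove the latter. By conditioning on the past at the start of the window, we may assume that the window is $1,\dots,T$, that the initial state is fixed, and that $t=T$. The match $\mu^*$ is the POSM of the market at timestep $T$.

Let $\mathbf{E}$ be the set of pairs of regular proposers, and put $N=dn\ge|\mathbf{E}|$. At most $2N$ agents belong to a pair in $\mathbf{E}$. An acceptor is \textit{exceptional} if they are listed by an irregular proposer during the window, or by more than $\epsilon^{-4}$ regular proposers. Otherwise they are \textit{ordinary}. There are at most $2\epsilon^4N$ exceptional acceptors.

All constants in $O(\cdot)$ are absolute, and $\sd$ denotes symmetric difference. We use freely that $\exp(-c/\epsilon)=O(\epsilon^4)$ for a fixed $c>0$. A regular proposer draws the default option with probability at least $1-2\epsilon$.

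\subsection{Matching theory}\label{subsection:matching}

Fix a ranking for every agent. Given a set $B\subseteq\mathbf{E}$ of closed pairs, let $S(B)$ be the set of targets and $L(B)=B\cup S(B)$ the set of offers. The highest-ranked offer at each acceptor is \textit{held}. Let $F(B)$ be the set of offers that are not held. The following properties are known in various forms \cite{feder, subramanian, fleiner}, and we include the short proof.

\begin{lemma}\label{lemma:operator}
For all $B,B'\subseteq\mathbf{E}$,
\begin{equation}\label{eq:nonexp}
|F(B)\setminus F(B')|\le|B\setminus B'| ,
\end{equation}
and the same holds for $L$. Changing the ranking of one agent changes each of $L(B)$ and $F(B)$ in at most two elements.
\end{lemma}

\begin{proof}
Add one pair $e$ to $B$. If $e$ was a target, then $L$ gains at most the next target of the same proposer. Otherwise $L$ gains $e$. In neither case does it lose anything. Adding one offer in turn adds at most one element to $F$, namely the new offer or the one previously held, and removes none. Applying this repeatedly gives $F(B\cap B')\subseteq F(B')$ and $|F(B)\setminus F(B\cap B')|\le|B\setminus B'|$, which proves \eqref{eq:nonexp}. The argument for $L$ is the same.

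A change in a proposer's ranking replaces at most one offer by another. A change in an acceptor's ranking leaves the offers as they are and replaces at most one held offer by another.
\end{proof}

In particular, $F$ is monotone and $|F(B)\sd F(B')|\le|B\sd B'|$.

\subsection{An idealized process}\label{subsection:ideal}

Fix a map $F$ that satisfies \eqref{eq:nonexp}. In the \textit{ideal process}, each pair in $\mathbf{E}$ has only a mood. Let $B_t$ and $K_t$ be the sets of closed and patient pairs at time $t\ge0$. The coins are those of Algorithm \ref{alg:state}, with two changes. Reopen coins do nothing, and a review at step $t$ makes a non-patient pair $e$ closed if $e\in F(B_t)$ and open otherwise.

Order the moods by patient $<$ open $<$ closed. For each coin, the new mood of a pair is a nondecreasing function of the current profile of moods. Two copies of the process that use the same coins therefore remain ordered if they start ordered.

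Put $\ell=1/(\rho\epsilon)$ and $U_t=|B_t\sd F(B_t)|$. The next lemma is the core of the proof.

\begin{lemma}\label{lemma:ideal}
From any initial moods,
\[
\E\, U_{2\ell}\le (1-\epsilon/5)\,U_0+\epsilon|K_0|/4+\epsilon^2N .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: cancellations.} A pair enters or leaves $B_t$ only if it lies in $B_t\sd F(B_t)$. Hence $X=B_{t+1}\sd F(B_t)$ has size $U_t-|B_t\sd B_{t+1}|$. The set $X'=F(B_t)\sd F(B_{t+1})$ has size at most $|B_t\sd B_{t+1}|$. It follows that
\[
U_{t+1}=|X\sd X'|\le U_t-2|X\cap X'| .
\]
Call $(e,t)$ a \textit{cancellation} if $e\in F(B_t)$, $e\notin F(B_{t+1})$, and $e\notin B_{t+1}$. In that case $e\in X\cap X'$. Thus $U_t$ is nonincreasing, and if $Z$ is the number of cancellations with $t<2\ell$, then
\begin{equation}\label{eq:cancel}
U_{2\ell}\le U_0-2Z .
\end{equation}

\textit{Step 2: a large $U$ forces many brief closings.} Call $(e,t)$ a \textit{closing} if $t<\ell$ and $e\in B_{t+1}\setminus B_t$. Call it \textit{brief} if $e\notin F(B_s)$ for some $s\in[t+1,t+\ell]$, and let $Q$ be the number of brief closings.

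After a closing that is not brief, the pair stays closed through time $\ell$. Hence there are at most $Q+N$ closings. Entries into and exits from $B_t$ alternate for each pair, so
\[
\sum_{t<\ell}|B_t\sd B_{t+1}|\le 2Q+3N .
\]
On the other hand, each non-patient pair in $B_t\sd F(B_t)$ enters or exits with probability $\rho$. For $t<\ell$ we have $U_t\ge U_{2\ell}$ and $\E|K_t|\le|K_0|+\rho\epsilon^2\ell N=|K_0|+\epsilon N$. Since $\rho\ell=1/\epsilon$, we obtain
\begin{equation}\label{eq:brief}
2\epsilon\,\E Q\ge \E\, U_{2\ell}-|K_0|-4\epsilon N .
\end{equation}

\textit{Step 3: brief closings force cancellations.} We claim that
\begin{equation}\label{eq:counter}
\E Z\ge \epsilon^2\,\E Q/4 .
\end{equation}
For $t<\ell$, call $(e,t)$ a \textit{successful wait} if all of the following hold:
\begin{itemize}
\item $e$ is open at time $t$ and $e\in F(B_t)$;
\item $e$ draws persist at step $t$, and does not draw relent at steps $t+1,\dots,t+\ell-1$;
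\item $e\notin F(B_s)$ for some $s\in[t+1,t+\ell]$.
\end{itemize}
For the first such $s$, the pair $e$ is patient at times $t+1,\dots,s$, so $(e,s-1)$ is a cancellation. This cancellation determines $t$, as the last time before $s$ at which $e$ was not patient. Hence $Z$ is at least the number of successful waits.

Fix $e$ and $t<\ell$. Condition on a history up to time $t$ in which $e$ is open and $e\in F(B_t)$; on other histories $(e,t)$ is not a closing. Consider two continuations. In the upper one, $e$ draws review at step $t$. In the lower one, it draws persist. All other coins are shared. Write $B^+_s$ and $B^-_s$ for their closed sets, and let $\Sigma$ be the event that $e\notin F(B^+_s)$ for some $s\in[t+1,t+\ell]$. The conditional probability that $(e,t)$ is a brief closing is $\rho\Pr[\Sigma]$.

In the upper continuation, $e$ stays closed for as long as $e\in F(B_s^+)$, whichever coins it draws. Hence $\Sigma$ is determined by the coins of the other pairs. It is therefore independent of the event $\Sigma'$ that $e$ does not draw relent at steps $t+1,\dots,t+\ell-1$, and $\Pr[\Sigma']\ge(1-1/\ell)^\ell\ge1/4$.

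By monotonicity, $F(B_s^-)\subseteq F(B_s^+)$ for all $s>t$. On $\Sigma\cap\Sigma'$, the lower continuation thus has a successful wait at $(e,t)$. The conditional probability of a successful wait is therefore at least $\rho\epsilon^2\Pr[\Sigma]/4$. Averaging over histories and summing over $(e,t)$ proves \eqref{eq:counter}.

Combining \eqref{eq:cancel}, \eqref{eq:brief}, and \eqref{eq:counter} gives
\[
U_0-\E\, U_{2\ell}\ge\frac{\epsilon}{4}\big(\E\, U_{2\ell}-|K_0|-4\epsilon N\big).
\]
The lemma follows because $1/(1+\epsilon/4)\le1-\epsilon/5$.
\end{proof}

\subsection{What the agents learn}\label{subsection:learn}

We return to the actual process. At the start of timestep $t$, let $B_t$, $K_t$, and $R_t$ be the sets of pairs in $\mathbf{E}$ that are closed, are patient, and have a positive timer, respectively. Let $F_t$ and $L_t$ be the maps of Section \ref{subsection:matching} for the rankings in force at that moment, restricted to $\mathbf{E}$. These maps change only when an agent sorts.

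Put $t_0=\epsilon^{-15}$ and $t_1=t_0+\epsilon^{-18}$. A pair with an ordinary acceptor is \textit{learned} if it is matched at some timestep up to $t_0$ and each of its two agents sorts at some timestep in $(t_0,t_1]$. After $t_1$, every agent always ranks their learned pairs in the true order.

A regular proposer is \textit{informed} if all their pairs with ordinary acceptors are learned. An acceptor is \textit{informed} if they are ordinary and all their pairs are learned. Let $W$ be the number of regular proposers and acceptors who are not informed. Note that $W$ counts every exceptional acceptor.

\begin{lemma}\label{lemma:learn}
$\E W=O(\epsilon^4N)$.
\end{lemma}

\begin{proof}
Fix a pair $(i,a)$ with $a$ ordinary. Fix a block of $\tau$ consecutive timesteps, and condition on the past before it. Call a pair \textit{ready} if it is a target with timer $0$. Call a timestep \textit{crowded} if at least two pairs at $a$ are ready.

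In a crowded timestep, with conditional probability at least $(1-2\epsilon)^2\ge1/2$, two ready pairs at $a$ are proposed, and then one of them is rejected. A rejected pair is not ready again within the block, and $a$ has at most $\epsilon^{-4}$ pairs. Hence the expected number of crowded timesteps in the block is at most $2\epsilon^{-4}\le\tau/2$.

In a timestep that is not crowded, $i$ is the only proposer to $a$ if three things happen: $i$ experiments with $a$; the owner of the ready pair at $a$ rests, if there is one and it is not $i$; and nobody else retries or experiments with $a$. This has conditional probability at least
\[
\rho\,\epsilon\,(1-2\epsilon^4)^{\epsilon^{-4}}\ge q:=\epsilon^{14}/8 .
\]
Let $p$ be the probability that $(i,a)$ is matched during the block. Summing over the timestep of the first such match gives
\[
p\ge q\sum_{s}\big(\Pr[s\text{ is not crowded}]-p\big)\ge q\tau(1/2-p).
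\]
Since $q\tau\le1$, we get $p\ge q\tau/4=\epsilon^5/32$.

The first $t_0$ timesteps consist of $\epsilon^{-6}$ blocks, and each agent sorts with probability $\epsilon^{17}$ per timestep. So $(i,a)$ fails to be learned with probability at most $\exp(-1/(32\epsilon))+2\exp(-1/\epsilon)=O(\epsilon^4)$. Each such failure makes at most two agents uninformed, and there are at most $2\epsilon^4N$ exceptional acceptors.
\end{proof}

The next lemma says that the timers compute $F$, although each proposer makes at most one proposal per timestep.

\begin{lemma}\label{lemma:timers}
For $\tau<t\le T$, we have $\E|R_t\sd F_t(B_t)|=O(\epsilon^4N)$.
\end{lemma}

\begin{proof}
The set $R_t$ consists of the pairs rejected in timesteps $t-\tau,\dots,t-1$. In each timestep, the expected number of changes to $B_s$ and of sorts by agents with a pair in $\mathbf{E}$ is $O(\rho N)$. By Lemma \ref{lemma:operator}, the expected number of pairs whose membership in $L_s(B_s)$ or $F_s(B_s)$ varies over $s\in[t-\tau,t]$ is $O(\tau\rho N)=O(\epsilon^4N)$. The expected number of experiments in the $\tau$ timesteps is at most $\tau\rho N=\epsilon^4N$. Each pair $e$ whose memberships do not vary falls into one of three cases.
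\begin{itemize}
\item Case 1: $e$ is never an offer. Then $e\notin F_t(B_t)$, and $e\in R_t$ only if $e$ was proposed in an experiment.
\item Case 2: $e$ is always held. Then $e\notin F_t(B_t)$, and $e\in R_t$ only if its acceptor is exceptional or received an experiment. Each acceptor has at most one pair in this case.
\item Case 3: $e$ is always in $F_s(B_s)$. Whenever $e\in F_s(B_s)$, with conditional probability $\epsilon^8$ both $e$ and the held offer at its acceptor are retried, and then $e$ is rejected. So the probability that $e$ falls into this case and $e\notin R_t$ is at most $(1-\epsilon^8)^\tau\le\exp(-1/\epsilon)$.
\end{itemize}
Each case contributes $O(\epsilon^4N)$ to the expectation.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:robust}}\label{subsection:proof}

We first show that $B_T$ is nearly a fixed point of $F_T$, and then that it nearly avoids the POSM.

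\begin{lemma}\label{lemma:fixed}
$\E|B_T\sd F_T(B_T)|=O(\epsilon N)$.
\end{lemma}

\begin{proof}
Write $U_t=|B_t\sd F_t(B_t)|$. The relent and persist coins give $\E|K_{t+1}|\le(1-\rho\epsilon)\E|K_t|+\rho\epsilon^2N$. Hence $\E|K_t|=O(\epsilon N)$ for $t>t_0$.

Fix $t$ with $t_0<t\le T-2\ell$. From the moods at time $t$, run the ideal process for the map $F=F_t$, using the same coins as the actual process. Denote its closed and patient sets at time $s\ge t$ by $\tilde B_s$ and $\tilde K_s$, and put
\[
D_s=|B_s\sd\tilde B_s|+\epsilon^{-1}|K_s\sd\tilde K_s| .
\]
For a pair $e$, let $x$, $y$, and $z$ be the indicators that $e$ lies in $B_s\sd\tilde B_s$, in $K_s\sd\tilde K_s$, and in $R_s\sd F(\tilde B_s)$. Let $x'$ and $y'$ be the first two indicators one step later. The coins act as follows:
\[
\begin{array}{llll}
\text{review} & (\text{w.p. }\rho): & x'\le z+y, & y'=y;\\
\text{relent} & (\text{w.p. }\rho\epsilon): & x'=x, & y'=0;\\
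\text{persist} & (\text{w.p. }\rho\epsilon^2): & x'=x, & y'=x;\\
\text{reopen} & (\text{w.p. }\rho\epsilon^3): & x'\le x+1, & y'=y.
\end{array}
\]
The third line holds because, after a persist coin, a pair is patient exactly when it is not closed. The expected change in $x+y/\epsilon$ is therefore at most
\[
\rho(z+y-x)-\rho y+\rho\epsilon x+\rho\epsilon^3
=\rho(z-x)+\rho\epsilon x+\rho\epsilon^3 .
\]
By Lemma \ref{lemma:operator}, $|F(B_s)\sd F(\tilde B_s)|\le\sum_e x$, so
\[
\sum_e(z-x)\le|R_s\sd F_s(B_s)|+|F_s(B_s)\sd F(B_s)| .
\]
The first term has expectation $O(\epsilon^4N)$ by Lemma \ref{lemma:timers}. The second is at most twice the number of sorts since time $t$ by agents with a pair in $\mathbf{E}$. For $s\le t+2\ell$, this gives
\begin{equation}\label{eq:drift}
\E|F_s(B_s)\sd F(B_s)|\le 8\ell\rho\epsilon^4N=8\epsilon^3N .
\end{equation}
Thus $\E D_{s+1}\le(1+\rho\epsilon)\E D_s+O(\rho\epsilon^3N)$. Since $D_t=0$ and $\rho\epsilon\ell=1$, we conclude that $\E D_{t+2\ell}=O(\epsilon^2N)$.

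At $s=t+2\ell$, the triangle inequality and Lemma \ref{lemma:operator} give
\[
U_s\le|\tilde B_s\sd F(\tilde B_s)|+2D_s+|F_s(B_s)\sd F(B_s)| .
\]
We apply Lemma \ref{lemma:ideal} to the first term, conditionally on the past at time $t$, and \eqref{eq:drift} to the last. The result is
\[
\E\, U_{t+2\ell}\le(1-\epsilon/5)\,\E\, U_t+O(\epsilon^2N).
\]
Iterate this over $\epsilon^{-2}$ consecutive intervals of length $2\ell$ ending at $T$. They begin at $T-2\epsilon^{-16}>t_0$, so
\[
\E\, U_T\le\exp(-1/(5\epsilon))N+O(\epsilon N)=O(\epsilon N). \qedhere
\]
\end{proof}

Let $Y$ be the set of pairs $(i,a)\in\mathbf{E}\setminus\mu^*$ such that $a$ is exceptional or $a$ prefers $\mu^*(a)$ to $i$. This set is not random, and it contains no pair of $\mu^*$.

\begin{lemma}\label{lemma:optimal}
$\E|B_T\setminus Y|=O(\epsilon N)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:Y}
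|F_t(Y)\setminus Y|\le3W\qquad\text{for }t>t_1 .
\end{equation}
Consider the targets when the closed set is $Y$. Let $i$ be an informed proposer who is not matched in $\mu^*$ to an exceptional acceptor. All pairs of $i$ outside $Y$ have ordinary acceptors, so $i$ ranks them correctly. If $(i,a)$ lies outside both $Y$ and $\mu^*$, then $a$ prefers $i$ to $\mu^*(a)$. By stability, $i$ is then matched in $\mu^*$ and prefers $\mu^*(i)$ to $a$. So the target of $i$, if it exists, belongs to $\mu^*$. It follows that at most $W$ targets lie outside $\mu^*$. Call these \textit{stray}.

Every element of $F_t(Y)\setminus Y$ is a target that is not held. At most $W$ of these are stray, and at most $W$ are pairs of $\mu^*$ with an uninformed acceptor. An informed acceptor ranks their pair in $\mu^*$ above all their pairs in $Y$, so that pair can be outranked only by a stray target. This accounts for at most $W$ more, and proves \eqref{eq:Y}.

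Now put $X_t=|B_t\setminus Y|$. A pair is closed at time $t+1$ only if it was closed and drew neither review nor reopen, or if it drew review and lay in $R_t$. Hence
\[
\E X_{t+1}\le(1-\rho-\rho\epsilon^3)\,\E X_t+\rho\,\E|R_t\setminus Y| .
\]
For $t>t_1$, inequalities \eqref{eq:nonexp} and \eqref{eq:Y} give
\[
|R_t\setminus Y|\le|R_t\sd F_t(B_t)|+X_t+3W .
\]
By Lemmas \ref{lemma:learn} and \ref{lemma:timers},
\[
\E X_{t+1}\le(1-\rho\epsilon^3)\,\E X_t+O(\rho\epsilon^4N).
\]
Since $\rho\epsilon^3=\epsilon^{16}$ and $T-t_1-1\ge\epsilon^{-17}$, it follows that $\E X_T\le\exp(-1/\epsilon)N+O(\epsilon N)$.
\end{proof}

It remains to pass from the states to the match $\mu=\mu^T$. We drop the subscript $T$.

Call a proposer \textit{sound} if they are regular and informed, draw the default option at timestep $T$, and have no pair in
\[
(B\sd F(B))\;\cup\;(R\sd F(B))\;\cup\;(B\setminus Y).
\]
By Lemmas \ref{lemma:learn}--\ref{lemma:optimal}, the expected number of unsound proposers is $O(\epsilon N)$. On the pairs of a sound proposer, the sets $B$, $F(B)$, and $R$ coincide. If such a proposer has a target, then it is their only held offer, its timer is $0$, and they propose along it. If they have no target, then they have no held offer and remain single.

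Call an acceptor \textit{sound} if they are informed, receive no proposal from an unsound proposer, and do not hold an offer of an unsound proposer. Every held offer is a target or lies in $B\setminus F(B)$. The number of unsound acceptors is therefore at most $W+|B\setminus F(B)|$ plus twice the number of unsound proposers, which is $O(\epsilon N)$ in expectation. A sound acceptor who holds an offer receives exactly that proposal, and accepts it.

Finally, call a proposer \textit{good} if they are sound and their target, if any, has a sound acceptor. Targets of sound proposers are held, so they have distinct acceptors. The expected number of proposers who are not good is thus $O(\epsilon N)$. A good proposer is either matched along their target to an ordinary acceptor, or has all their pairs in $B$.

\textit{Optimality.} Let $i$ be good, and suppose that $\mu^*(i)$ is an ordinary acceptor. The pair $(i,\mu^*(i))$ is not in $Y$, so it is not in $B$. Hence $i$ has a target and ranks it at least as high as this pair. Both pairs are learned, so $i$ weakly prefers $\mu(i)$ to $\mu^*(i)$. Proposers who are unmatched in $\mu^*$ do not count towards $\omega$, and at most $2\epsilon^4N$ proposers have an exceptional partner in $\mu^*$. Therefore $\E\,\omega(\mu)=O(\epsilon N)$.

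\textit{Stability.} Let $(i,a)$ be a pair with $i$ good and $a$ sound, and suppose that $i$ prefers $a$ to $\mu(i)$. Either $i$ has no target, or $i$ ranks $(i,a)$ above their target, since both pairs are learned. In both cases $(i,a)\in B$, and so $(i,a)\in F(B)$. Thus $a$ holds a higher-ranked offer and is matched along it. Since $a$ is informed, $a$ prefers $\mu(a)$ to $i$, and the pair does not block. Every acceptor in a blocking pair is therefore unsound or listed by a proposer who is not good. This gives $\E\,\beta(\mu)=O(d\epsilon N)$.

Since $N=dn$, both bounds in \eqref{eq:main} follow. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:exact}}

The second part is Markov's inequality, because $\beta(\mu)+\omega(\mu)\ge1$ whenever $\mu\ne\mu^*$.

For the first part, let $F$ be defined by the true preferences. The iterate $F^k(\emptyset)$ is then the set of pairs rejected in the first $k$ rounds of GS. Given a match $\mu$, let $Y_\mu$ be the set of pairs $(i,a)\notin\mu$ such that $a$ is in a blocking pair or prefers $\mu(a)$ to $i$. If $(i,a)$ lies outside both $Y_\mu$ and $\mu$, then $a$ prefers $i$ to $\mu(a)$ and the pair does not block, so $i$ prefers $\mu(i)$ to $a$. Hence $S(Y_\mu)=\mu$.

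With closed set $Y_\mu$, a pair of $\mu$ fails to be held only if its acceptor is in a blocking pair. So $|F(Y_\mu)\setminus Y_\mu|\le\beta(\mu)$. By \eqref{eq:nonexp} and induction on $k$,
\[
|F^k(\emptyset)\cap\mu|\le|F^k(\emptyset)\setminus Y_\mu|\le k\beta(\mu).
\]
A proposer who strictly prefers $\mu(i)$ to $\mu^*(i)$ is rejected by $\mu(i)$ in GS, either in the first $k$ rounds or later. There are thus at most $k\beta(\mu)+r_k(\mathbf{M})$ such proposers. Adding $\omega(\mu)$ and applying Theorem \ref{thm:main} completes the proof. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{gale} D. Gale and L. S. Shapley, ``College admissions and the stability of marriage,'' \emph{American Mathematical Monthly}, vol. 69, no. 1, pp. 9--15, 1962.

\bibitem{shah} V. Shah, B. L. Ferguson, and J. R. Marden, ``Learning optimal stable matches in decentralized markets with unknown preferences,'' in \emph{IEEE Conference on Decision and Control}, 2024. arXiv:2409.04669.

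\bibitem{young09} H. P. Young, ``Learning by trial and error,'' \emph{Games and Economic Behavior}, vol. 65, no. 2, pp. 626--643, 2009.

\bibitem{pradelski} B. S. R. Pradelski and H. P. Young, ``Learning efficient Nash equilibria in distributed systems,'' \emph{Games and Economic Behavior}, vol. 75, no. 2, pp. 882--897, 2012.

\bibitem{etesami} S. R. Etesami and R. Srikant, ``Decentralized and uncoordinated learning of stable matchings: A game-theoretic approach,'' arXiv:2407.21294, 2024.

\bibitem{shah2} V. Shah, B. L. Ferguson, and J. R. Marden, ``Trial-and-error learning in decentralized matching markets,'' arXiv:2411.02377, 2024.

\bibitem{young93} H. P. Young, ``The evolution of conventions,'' \emph{Econometrica}, vol. 61, no. 1, pp. 57--84, 1993.

\bibitem{ackermann} H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. R\"oglin, and B. V\"ocking, ``Uncoordinated two-sided matching markets,'' \emph{SIAM Journal on Computing}, vol. 40, no. 1, pp. 92--106, 2011.

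\bibitem{rudov} K. Rudov, ``Fragile stable matchings,'' arXiv:2403.12183, 2024.

\bibitem{liu} L. T. Liu, H. Mania, and M. I. Jordan, ``Competing bandits in matching markets,'' in \emph{AISTATS}, 2020.

\bibitem{kong} F. Kong and S. Li, ``Player-optimal stable regret for bandit learning in matching markets,'' in \emph{SODA}, 2023.

\bibitem{gao} M. Gao, Z. Zhang, J. Li, W. Zhou, X. Xia, and J. Chen, ``Decentralized bandits without global clock for dynamic matching market,'' in \emph{ICML}, 2026.

\bibitem{chen} J. Chen, M. Gao, and Z. Zhang, ``Decentralized dynamic stable matching,'' arXiv:2610.41912, 2026.

\bibitem{floreen} P. Flor\'een, P. Kaski, V. Polishchuk, and J. Suomela, ``Almost stable matchings by truncating the Gale--Shapley algorithm,'' \emph{Algorithmica}, vol. 58, no. 1, pp. 102--118, 2010.

\bibitem{ostrovsky} R. Ostrovsky and W. Rosenbaum, ``Fast distributed almost stable matchings,'' in \emph{PODC}, 2015.

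\bibitem{chang} Y.-J. Chang and K. Chatterjee, ``A few shared random bits suffice for constant-round almost stable matching,'' arXiv:2608.24102, 2026.

\bibitem{lenzen} C. Lenzen, J. Suomela, and R. Wattenhofer, ``Local algorithms: Self-stabilization on speed,'' in \emph{Stabilization, Safety, and Security of Distributed Systems}, 2009.

\bibitem{kreindler} G. E. Kreindler and H. P. Young, ``Rapid innovation diffusion in social networks,'' \emph{Proceedings of the National Academy of Sciences}, vol. 111, suppl. 3, pp. 10881--10888, 2014.

\bibitem{feder} T. Feder, ``A new fixed point approach for stable networks and stable marriages,'' \emph{Journal of Computer and System Sciences}, vol. 45, no. 2, pp. 233--284, 1992.

\bibitem{subramanian} A. Subramanian, ``A new approach to stable matching problems,'' \emph{SIAM Journal on Computing}, vol. 23, no. 4, pp. 671--700, 1994.

\bibitem{fleiner} T. Fleiner, ``A fixed-point approach to stable matchings and some applications,'' \emph{Mathematics of Operations Research}, vol. 28, no. 1, pp. 103--126, 2003.

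\bibitem{hatfield} J. W. Hatfield and P. R. Milgrom, ``Matching with contracts,'' \emph{American Economic Review}, vol. 95, no. 4, pp. 913--935, 2005.

\end{thebibliography}

\end{document}
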